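\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,float,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dual}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}

\title{Optimal Acceleration Constants in Non-Euclidean Geometry\\
via Strong Lyapunov Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian-driven Nesterov accelerated gradient (HNAG) method of Chen and Luo
gains a factor two over Nesterov's step size rule, for convex and strongly convex
problems alike, by an argument that needs an inner product. We show that the gain
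persists in normed spaces under a one-sided fourth order condition on the mirror
map. The entropy on the simplex, the von Neumann entropy and regularized $\ell_p$
norms with $1<p\le4/3$ satisfy this condition independently of the dimension. For
convex problems, the classical bound $4LD_0/N^2$ of accelerated mirror descent
becomes $(2+o(1))LD_0/N^2$. For strongly convex problems we reach, after an
initial phase, the contraction factor $(1-\sqrt{\mu/(L+\mu)})^2$, which doubles
the classical exponent as $\mu/L\to0$. Both the constant and the factor are
optimal over this class of geometries.
\end{abstract}

\section{Introduction}
This paper concerns first order methods for the convex problem
\begin{equation}\label{eq:min}
\min_{x\in V}\ f(x):=h(x)+\mu\phi(x),\qquad \mu\ge0.
\end{equation}
Here $V$ is a reflexive Banach space, $h$ is convex and $L$-smooth on $V$, and
$\phi$ is closed and $1$-strongly convex. We read $0\cdot\infty$ as $\infty$, so
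the constraint $x\in\dom\phi$ is present also when $\mu=0$. We assume that a
minimizer $x^*$ exists, write $f^*=f(x^*)$, and let $D_0$ be an upper bound on the
Bregman distance from the initial point to $x^*$. The standard example is the
simplex in $\mathbb R^n$ with the $\ell_1$ norm and the entropy, where
$D_0=\log n$.

For an $L$-smooth and $\mu$-strongly convex function on a Hilbert space, Chen and
Luo \cite[Section 8.2]{CL} discretized the HNAG flow with the step size rule
$L\alpha_k^2=\gamma_k(2+\alpha_k)$. Their theorem says that if
$\gamma_0=rL\ge\mu$, then $k$ steps reduce the Lyapunov function
$f(x)-f^*+\frac\gamma2\nm{v-x^*}^2$ by the factor
\begin{equation}\label{eq:rate}
\mathcal R(k):=\min\left\{\left(\frac{\sqrt2}{\sqrt2+\sqrt r\,k}\right)^2,\
\left(1+\sqrt{\frac{2\mu}{L}}\right)^{-k}\right\}.
\end{equation}
Nesterov's rule has $1+\alpha_k$ in place of $2+\alpha_k$ and needs about
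$\sqrt2$ times as many steps. Chen and Luo name the non-Euclidean setting as one
that they do not treat.

In Hilbert spaces the worst-case picture is now exact. The optimized gradient
method \cite{KF} is minimax optimal for convex problems \cite{Dr17}. The triple
momentum method \cite{VFL} has the optimal linear rate, and exactly optimal
methods are known for the distance \cite{TD,DT} and for the function value
\cite{Dr26}. Composite versions are given in \cite{JDR,UBDT}. In non-Euclidean
norms, the best bounds that we know are still those of accelerated mirror descent
\cite{Ne05,AT,Ts}: the error $4LD_0/N^2$ after $N$ gradients, and the contraction
factor $1-(1+o(1))\sqrt{\mu/L}$ as $\mu/L\to0$. The closest work is that of Park,
Park and Ryu \cite{PPR}, who obtain the factor $\sqrt2$ with a mirror step when
the norm is quadratic. The obstacle is that the faster methods rely on expanding
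$\nm{G'-G}_*^2$, for two successive gradients, into two squares and a cross term.

We replace this expansion by a condition on the conjugate $\Phi=\phi^*$:
\begin{equation}\label{eq:K}
\nabla^4\Phi(\xi)[g,g,g,g]\ \ge\ -M\big(\nabla^2\Phi(\xi)[g,g]\big)^2
\qquad\forall\,\xi,g\in V^*.
\end{equation}
It holds with $M=0$ in a Hilbert space and with $M=2$ for both entropies. Under
\eqref{eq:K} we prove the following.
\begin{itemize}
\item The bound \eqref{eq:rate} holds for a mirror method with $k$ replaced by
$(1-2\eta)k-O((1+MD_0)/\eta)$, for any $\eta\in(0,1/10]$ and $r\le\eta^2/2$
(Theorem \ref{thm:main}).
\item For $\mu=0$ the error is at most
$\big(2+O(\sqrt{(1+MD_0)/N})\big)LD_0/N^2$ (Corollary \ref{cor:convex}). On the
simplex this is $(2+o(1))L\log n/N^2$ as soon as $N/\log n\to\infty$.
\item For $0<\mu\le L$ the error contracts by $(1-\sqrt{\mu/(L+\mu)})^2$ per
gradient, after an initial phase whose length does not depend on the accuracy
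(Corollary \ref{cor:linear}).
\end{itemize}

The proof of the first statement has three steps.
\begin{itemize}
\item We build a substitute for the gradient step from two differences of the
mirror map, one backward and one forward, with weights $2/3$ and $1/3$.
\item The change of the Lyapunov function is then bounded by three averages of the
curvature of $\Phi$ along one line. The weights balance both the masses and the
first moments of these averages, and \eqref{eq:K} makes the curvature almost
convex. This gives the right sign unless the curvature is large.
\item When the sign is wrong, a damped step lowers the Lyapunov function by a
definite amount, so this happens only a bounded number of times.
\end{itemize}

Several ingredients have precedents. The forward point is that of optimistic
mirror descent \cite{RS}, which was linked to acceleration in \cite{WA}. Gradient
steps preconditioned by a function on the dual space appear in \cite{MPTD}.
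Damping a step that turns out to be too long is an idea of \cite{CHJJS}. What we
add is condition \eqref{eq:K}, the combination of the two differences, and its
analysis.

Section \ref{sec:bounds} collects the inequalities that we need and verifies
\eqref{eq:K} in examples. Section \ref{sec:lyap} introduces the Lyapunov function.
Sections \ref{sec:hnag} and \ref{sec:tmm} present the two methods, Section
\ref{sec:lower} shows that their rates are sharp, and Section \ref{sec:end}
discusses the limits of the results.

\section{Bounds on Convex Functions and Mirror Maps}\label{sec:bounds}
This section fixes the assumptions and derives the consequences of \eqref{eq:K}.

\subsection{Bregman divergences}
For a differentiable $F$ let $D_F(y,x)=F(y)-F(x)-\dual{\nabla F(x),y-x}$. Write
$h_y(u)=h(y)+\dual{\nabla h(y),u-y}$ for the tangent of $h$ at $y$. Since $h$ is
convex and $L$-smooth on the whole space, the standard bounds
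\begin{equation}\label{eq:coco}
\frac1{2L}\nm{\nabla h(y)-\nabla h(z)}_*^2\le D_h(y,z)\le\frac L2\nm{y-z}^2
\end{equation}
hold in any norm.

Throughout, $\Phi\in\mathcal C^4(V^*)$ satisfies \eqref{eq:K} with some $M\ge0$,
and
\begin{equation}\label{eq:smooth}
0\le\nabla^2\Phi(\xi)[g,g]\le\nm g_*^2.
\end{equation}
The upper bound is the dual form of the strong convexity of $\phi$. For
$u\in\dom\phi$ and $\xi\in V^*$, the Bregman distance is
$D(u,\xi):=\phi(u)+\Phi(\xi)-\dual{\xi,u}$. It satisfies
\begin{equation}\label{eq:D}
D(u,\xi)\ge\tfrac12\nm{u-\nabla\Phi(\xi)}^2,\qquad
D(\nabla\Phi(\zeta),\xi)=D_\Phi(\xi,\zeta).
\end{equation}
We always write $v=\nabla\Phi(\xi)$, $v'=\nabla\Phi(\xi')$,
$v_k=\nabla\Phi(\xi_k)$, and so on.

\subsection{Examples}
\begin{lem}\label{lem:ex}
The following functions satisfy \eqref{eq:K} and \eqref{eq:smooth}.
\begin{enumerate}
\item $\Phi(\xi)=\frac12\nm\xi^2$ on a Hilbert space, with $M=0$.
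\item $\Phi(\xi)=\log\int e^{\dual{\xi,u}}\dd\nu(u)$, where $\nu\ne0$ is a finite
positive measure on the unit ball of a finite-dimensional $V$, with $M=2$. This
includes $\log\sum_ie^{\xi_i}$, the conjugate of the entropy on the simplex in
$\ell_1^n$.
\item $\Phi(\Xi)=\log\tr e^\Xi$ on Hermitian matrices, where $V$ has the trace
norm, with $M=2$.
\item $\Phi(\xi)=(\omega^P+\nm\xi_P^P)^{2/P}/(2(P-1))$, where $V=\ell_p^n$,
$1<p\le4/3$, $P=p/(p-1)$ and $\omega>0$, with $M=3(P-1)(P-2)/\omega^2$.
\end{enumerate}
\end{lem}
\begin{proof}
The first case is clear. In the second, the two derivatives in \eqref{eq:K} are
the fourth cumulant $\mathbb EZ^4-3(\mathbb EZ^2)^2$ and the variance
$\mathbb EZ^2$, where $Z$ is $\dual{g,u}$ centered under a tilt of $\nu$. Use
$\mathbb EZ^4\ge(\mathbb EZ^2)^2$ and $|\dual{g,u}|\le\nm g_*$.

In the third case, \eqref{eq:smooth} is proved in \cite{Ne07}. Stahl's theorem
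\cite{St} states that for Hermitian $\Xi$ and positive semidefinite $B$, the
function $t\mapsto\tr e^{\Xi-tB}$, $t\ge0$, is the Laplace transform of a positive
measure. Adding a multiple of the identity to the direction of a line changes
$\Phi$ on that line by an affine function. So on every line $\Phi$ is locally a
cumulant generating function plus an affine function, and \eqref{eq:K} follows as
before.

In the fourth case, $2(P-1)\Phi$ is the restriction of $\nm\cdot_P^2$ on
$\mathbb R^{n+1}$ to a hyperplane on which the norm is at least $\omega$. So
\eqref{eq:smooth} is the classical $(P-1)$-smoothness of $\frac12\nm\cdot_P^2$.
Let $\nm z_P=1$, and write a direction as $\lambda z+e$ with $m_1=0$, where
$m_j=\sum_i|z_i|^{P-j}(e_i\operatorname{sgn}z_i)^j$ and $\operatorname{sgn}0=1$.
Then $\nm{z+se}_P^2=1+c_2s^2+c_3s^3+c_4s^4+o(s^4)$ with
\[
c_2=(P-1)m_2,\quad c_3=\tfrac{(P-1)(P-2)}3m_3,\quad
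c_4=\tfrac{(P-1)(P-2)(P-3)}{12}m_4-\tfrac{P-2}4c_2^2.
\]
By homogeneity, the coefficients of $t^2$ and $t^4$ in
$F(t)=\nm{z+t(\lambda z+e)}_P^2$ are $\lambda^2+c_2$ and $c_4-\lambda c_3$. Using
$m_3^2\le m_2m_4$, minimizing over $m_4$ and recalling $P\ge4$, we get
\[
c_4-\lambda c_3\ge-\tfrac{P-2}4c_2^2-\tfrac{P-2}{3(P-3)}\lambda^2c_2
\ge-\tfrac{P-2}4(\lambda^2+c_2)^2.
\]
Thus $FF''''\ge-\frac32(P-2)(F'')^2$ at $t=0$. This inequality is homogeneous, so
it holds for every $z\neq0$, and it gives the stated $M$.
\end{proof}
In the last example
$D(u,0)\le\nm u_p^2/(2(p-1))+\omega^2/(2(P-1))$. The first term is the usual
Bregman distance in $\ell_p$, and the second vanishes with $\omega$.

\subsection{Curvature along a line}
Fix $\xi,g\in V^*$ and let $\psi(t)=\nabla^2\Phi(\xi+tg)[g,g]$. Then $\psi\ge0$ and
$\psi''\ge-M\psi^2$. For $\sigma,\kappa>0$ define
\begin{equation}\label{eq:avg}
\begin{aligned}
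\psi_-&=\frac2{\sigma^2}\int_{-\sigma}^0(t+\sigma)\psi\dd t
=\frac2{\sigma^2}D_\Phi(\xi-\sigma g,\xi),\\
\psi_0&=2\int_0^1(1-t)\psi\dd t=2D_\Phi(\xi+g,\xi),\\
\psi_+&=\frac2{\kappa^2}\int_1^{1+\kappa}(t-1)\psi\dd t
=\frac2{\kappa^2}D_\Phi\big(\xi+g,\xi+(1+\kappa)g\big),
\end{aligned}
\end{equation}
and $S=\int_0^{1+\kappa}\psi\dd t$. The next lemma bounds the middle average by
the outer two. It does not require $\nm g_*$ to be small, which matters because
the dual steps are large when $\nabla h(x^*)\ne0$. The proof adapts the Green
function argument for Lyapunov's inequality \cite[Chapter XI]{Ha}.

\begin{lem}\label{lem:three}
If $\varepsilon:=M\big(\frac{\sigma^2}2\psi_-+\frac{1+\kappa+\sigma}4S\big)<1$, then
\[
(1-\varepsilon)(3+2\kappa+\sigma)\psi_0\le2(1+\kappa)\psi_-+(1+\sigma)\psi_+ .
\]
\end{lem}
\begin{proof}
Take $[l,u]\subset[-\sigma,1+\kappa]$ with Green function
$K(t,s)=(\min\{t,s\}-l)(u-\max\{t,s\})/(u-l)$. Since
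$K(s,s)\le\min\{s+\sigma,(1+\kappa+\sigma)/4\}$, we have
$M\int_l^uK(s,s)\psi(s)\dd s\le\varepsilon$.

Let $c$ be a positive affine function on $[l,u]$ with $c\ge\psi$ at both
endpoints. Then $K(t,s)c(s)\le K(s,s)c(t)$, because both sides are affine in $t$
on either side of $s$, they agree at $t=s$, and the left side vanishes at the
endpoints. With $m=\max_{[l,u]}\psi/c$ we obtain
\[
\psi(t)\le c(t)+M\int_l^uK(t,s)\psi(s)^2\dd s\le(1+m\varepsilon)c(t).
\]
Hence $m\le1/(1-\varepsilon)$. Letting $c$ decrease to the chord of $\psi$ gives,
for all $t_-\le t_0\le t_+$ in $[-\sigma,1+\kappa]$,
\[
(1-\varepsilon)(t_+-t_-)\psi(t_0)\le(t_+-t_0)\psi(t_-)+(t_0-t_-)\psi(t_+).
\]
Draw $t_-,t_0,t_+$ independently from the three probability densities in
\eqref{eq:avg}. Their means are $-\sigma/3$, $1/3$ and $1+2\kappa/3$, and taking
expectations proves the lemma.
\end{proof}

If $\nm g_*=1$, then $\psi''\ge-M$, so $1\ge\psi(t)\ge\psi'(0)t-Mt^2/2$ for all
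$t$. Thus $|\psi'(0)|\le\sqrt{2M}$, and by polarization
\begin{equation}\label{eq:third}
\nm{\nabla^3\Phi(\xi)}\le C\sqrt M .
\end{equation}
Here and below, $C$ denotes an absolute constant.

\section{Strong Lyapunov Functions in the Mirror Setting}\label{sec:lyap}
We recall the continuous model and its classical discretization, and then
generalize the gradient step.

\subsection{The flow}
As in \cite{KBB,CL}, consider the system
\[
\dot x=v-x,\qquad \gamma\dot\xi=-\nabla h(x)-\mu\xi,\qquad \dot\gamma=\mu-\gamma,
\]
and the Lyapunov function
\begin{equation}\label{eq:L}
\cL(x,\xi,\gamma)=f(x)-f^*+\gamma D(x^*,\xi).
\end{equation}
A formal computation with $\frac{\mathrm d}{\mathrm dt}\phi(x)\le\phi(v)-\phi(x)$
gives the strong Lyapunov condition
\[
\dot\cL\le\dual{\nabla h(x),x^*-x}+\mu(\phi(x^*)-\phi(x))-\gamma D(x^*,\xi)\le-\cL.
\]
This serves only as motivation. In discrete time we write $\gamma=\Gamma/A$. A step
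of size $\alpha=a/A$ replaces $(A,\Gamma)$ by $A'=A+a$ and $\Gamma'=\Gamma+\mu a$,
and the aim is that $A\cL$ should not increase.

\subsection{The mirror step}
To keep track of the constraint and of the term $\mu\phi$, we lift points to
$V\times\mathbb R$. For $u\in\dom\phi$ let $\hat u=(u,\phi(u))\in\epi\phi$. Given a
query point $y$, put $G=\nabla h(y)$ and $\ell(u,t)=h_y(u)+\mu t$. The mirror step
of weight $a$ is $\xi'=(\Gamma\xi-aG)/\Gamma'$. For all $u\in\dom\phi$,
\[
a\ell(\hat u)+\Gamma D(u,\xi)=a\ell(\hat v')+\Gamma D(v',\xi)+\Gamma'D(u,\xi'),
\]
since the two sides differ by a constant and agree at $u=v'$. Take $u=x^*$ and use
$\ell(\hat x^*)\le f^*$, and then add the identity for $u=v$. This gives
\begin{align}
a(\ell(\hat v')-f^*)+\Gamma'D(x^*,\xi')-\Gamma D(x^*,\xi)&\le-\Gamma D(v',\xi),
\label{eq:m1}\\
a(\ell(\hat v)-f^*)+\Gamma'D(x^*,\xi')-\Gamma D(x^*,\xi)&\le\Gamma'D_\Phi(\xi',\xi).
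\label{eq:m2}
\end{align}

The \emph{classical scheme} \cite{AT,Ts} takes $La^2=A'\Gamma$,
$y=(Ax+av)/A'$ and $x'=(Ax+av')/A'$. Then
$A'f(x')\le Af(x)+a\ell(\hat v')+\frac\Gamma2\nm{v'-v}^2$, so $A\cL$ does not
increase, by \eqref{eq:m1} and \eqref{eq:D}. Moreover,
$\sqrt{A'}-\sqrt A\ge\frac12\sqrt{\Gamma/L}$. Started from $A_0=0$, $\Gamma_0=1$
and $D(x^*,\xi_0)\le D_0$, the scheme has $A_1=1/L$ and $a\ge\sqrt{\mu/L}\,A$.
Therefore, for $k\ge1$,
\begin{equation}\label{eq:classical}
A_k(f(x_k)-f^*)+\Gamma_kD(x^*,\xi_k)\le D_0,\qquad
LA_k\ge\max\Big\{\frac{k^2}4,\big(1+\sqrt{\mu/L}\big)^{k-1}\Big\}.
\end{equation}

\subsection{A generalized gradient step}
\begin{lem}\label{lem:grad}
Let $A>0$, and let $w$ be differentiable on $V^*$ with
$D_w(s',s)\le\frac A{2L}\nm{s'-s}_*^2$ for all $s,s'$. Given $y\in V$ and
$\zeta\in V^*$, put $s=\zeta-\nabla h(y)$ and $x=y+\nabla w(s)/A$. Then
\[
Ah_z(x)+w(\zeta-\nabla h(z))\le Ah_y(x)+w(s)\qquad\forall\,z\in V.
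\]
\end{lem}
\begin{proof}
Let $s'=\zeta-\nabla h(z)$. Then
$Ah_y(x)-Ah_z(x)=AD_h(y,z)+\dual{s'-s,\nabla w(s)}$. By \eqref{eq:coco} the first
term is at least $D_w(s',s)$, so the sum is at least $w(s')-w(s)$.
\end{proof}
In a Hilbert space, $\zeta=0$ and $w=\frac A{2L}\nm\cdot^2$ give the ordinary
gradient step. The term $w(\zeta-\nabla h(z))$ is a gain collected at the
\emph{next} query $z$, and it is the source of the factor two.

\section{A Mirror HNAG Method}\label{sec:hnag}
In this section we choose $w$ from the mirror map and prove the main theorem.

\subsection{The scheme}
Fix $\eta\in(0,1/10]$ and $\gamma_0>0$ with $\mu\le\gamma_0\le\eta^2L/2$. Let
$\mathsf a_1(A,\Gamma)$ be the positive root $a$ of $3La^2=2\Gamma(A+a)$, and let
\[
\mathsf a_j(A,\Gamma)=(1-\eta)(1-2^{-j})\sqrt{2A\Gamma/L},\qquad j\ge2.
\]

\begin{algorithm}[H]
\caption{Mirror HNAG method for minimizing $f=h+\mu\phi$}\label{alg}
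\begin{algorithmic}[1]
\REQUIRE $x_0\in\dom\phi$, $\xi_0\in V^*$, $\eta$ and $\gamma_0$.
\STATE Set $\bm x=\hat x_0$, $\xi=\xi_0$, $A=1$, $\Gamma=\gamma_0$, $w=0$, $j=1$.
\FOR{$k=0,1,\ldots$}
\STATE Set $a=\mathsf a_j(A,\Gamma)$, $A'=A+a$, $\Gamma'=\Gamma+\mu a$,
$a^+=\mathsf a_{j+1}(A',\Gamma')$, $\Gamma^+=\Gamma'+\mu a^+$.
\STATE Set $\beta=a/\Gamma$, $b=a^+/\Gamma^+$, $\kappa=b/\beta$,
$p=2A'/(3L\beta)$, $q=A'/(3Lb)$.
\STATE Compute $y=(Ax+av)/A'$ and $G=\nabla h(y)$.
\STATE Compute $\xi'=(\Gamma\xi-aG)/\Gamma'$ and $\xi^+=\xi'+\kappa(\xi'-\xi)$.
\STATE Compute $\Delta=\Gamma'\big[(1-\frac pa)D_\Phi(\xi',\xi)
-\frac q{a^+}D_\Phi(\xi',\xi^+)\big]-w(-G-\mu\xi)$.
\IF{$\Delta\le0$ (\emph{full step})}
\STATE $\bm x'=\big[A\bm x+a\hat v+p(\hat v'-\hat v)+q(\hat v^+-\hat v')\big]/A'$.
\STATE $w'(s)=\frac p\beta D_\Phi(\xi'-\beta s,\xi')+\frac qbD_\Phi(\xi'+bs,\xi')$.
\STATE Update $(\bm x,\xi,A,\Gamma,w,j)\leftarrow(\bm x',\xi',A',\Gamma',w',j+1)$.
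\ELSE
\STATE (\emph{damped step}) $A^\circ=A+\frac a4$,
$\Gamma^\circ=\Gamma+\frac{\mu a}4$,
$\xi^\circ=(\Gamma\xi-\frac a4G)/\Gamma^\circ$.
\STATE $\bm x^\circ=\big[A\bm x+\frac a4\hat v^\circ
+\frac a{40}(\hat v^+-\hat v)\big]/A^\circ$.
\STATE Update $(\bm x,\xi,A,\Gamma,w,j)\leftarrow
(\bm x^\circ,\xi^\circ,A^\circ,\Gamma^\circ,0,1)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\bm x=(x,t)$, and the component $t$ is needed only in the analysis. An
iteration costs one gradient of $h$ and a fixed number of evaluations of $\Phi$ and
$\nabla\Phi$. The method does not use $M$. In a Hilbert space with $\mu=0$ and
$j\ge2$, the test $\Delta\le0$ reads $L\alpha^2\le\gamma(2+\alpha)$ when $G\ne0$,
which is the rule of \cite{CL}.

\subsection{Parameters and feasibility}
Define $\vartheta$ by $La^2=2\vartheta^2A\Gamma$. The ratio $\gamma=\Gamma/A$ is
nonincreasing and stays in $[\mu,\gamma_0]$, so
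$\alpha=\vartheta\sqrt{2\gamma/L}\le\vartheta\eta$. For $j=1$ we have
$3\vartheta^2=1+\alpha$, which gives $1/2<\vartheta<3/5$. For $j\ge2$ we have
$0.675\le\vartheta<1$. In particular,
\begin{equation}\label{eq:ratios}
1\le\Gamma'/\Gamma\le A'/A\le1+\eta,\qquad 1\le\gamma/\gamma'\le1+\eta.
\end{equation}
Let $\vartheta^+\ge\vartheta$ be the value belonging to $a^+$. Since
$\beta=\vartheta\sqrt{2/(L\gamma)}$,
\begin{equation}\label{eq:kappa}
\kappa=\frac{\vartheta^+}\vartheta\sqrt{\frac\gamma{\gamma'}}\,
\frac{\Gamma'}{\Gamma^+}\ge1-\eta.
\end{equation}

Suppose that $j\ge2$, so that the preceding step was full, and mark its quantities
by the subscript $-$. Then $b_-=a/\Gamma'$, and we put
\[
\sigma:=\frac{\beta_-}{b_-}
=\frac{\vartheta_-}\vartheta\sqrt{\frac\gamma{\gamma_-}}\,\frac{\Gamma'}\Gamma .
\]
With $\tau=2^{-j}\le1/4$ we have
$1-\frac43\tau\le\vartheta_-/\vartheta\le1$ and
$\vartheta^+/\vartheta\le1+\frac23\tau$. Hence
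\begin{equation}\label{eq:sk}
(1-\tfrac43\tau)(1-\tfrac\eta2)\le\sigma\le1+\eta,\qquad
\kappa\le(1+\tfrac23\tau)(1+\tfrac\eta2)\le\tfrac54 .
\end{equation}

\begin{lem}\label{lem:feas}
Every step with $j=1$ is full, and $\bm x\in\epi\phi$ at all times.
\end{lem}
\begin{proof}
We have $p/a=(1+\alpha)/(3\vartheta^2)\le1$, with equality for $j=1$. Thus
$\Delta\le0$ when $j=1$. Also $p=2\kappa q$ and
$q=A'\Gamma^+/(3La^+)\ge a^+/6$, so $p-q\ge a^+/40$ by \eqref{eq:kappa}. A full
step gives
\[
A'\bm x'=A\bm x+(a-p)\hat v+(p-q)\hat v'+q\hat v^+,
\]
with nonnegative weights summing to $A'$. A damped step always follows a full
step, which left weight at least $a/40$ on the current $\hat v$. So it also
produces a convex combination of points of $\epi\phi$.
\end{proof}

\subsection{One step estimates}
To each state we attach a number $H$ such that
\begin{equation}\label{eq:H}
Ah_z(x)+w(-\nabla h(z)-\mu\xi)\le AH\qquad\forall\,z\in V.
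\end{equation}
When $w=0$ we take $H=h(x)$. After a full step, let
$s=-G-\mu\xi'=(\xi'-\xi)/\beta$. Then $\xi'-\beta s=\xi$ and $\xi'+bs=\xi^+$, so
\[
\nabla w'(s)=p(v'-v)+q(v^+-v')=A'(x'-y).
\]
By \eqref{eq:smooth}, $w'$ is smooth with constant $p\beta+qb=A'/L$. Lemma
\ref{lem:grad} therefore gives \eqref{eq:H} for the new state, with
$A'H'=A'h_y(x')+w'(s)$.

Since $w\ge0$, the choice $z=x$ in \eqref{eq:H} gives $h(x)\le H$. Together with
Lemma \ref{lem:feas}, this shows that
\begin{equation}\label{eq:E}
\cE:=A(H+\mu t-f^*)+\Gamma D(x^*,\xi)\ \ge\ A\,\cL(x,\xi,\gamma)\ \ge\ 0.
\end{equation}

\begin{lem}\label{lem:full}
A full step satisfies $\cE'-\cE\le\Delta\le0$.
\end{lem}
\begin{proof}
By the definitions of $H'$ and $\bm x'$,
\[
A'(H'+\mu t')=A\ell(\bm x)+a\ell(\hat v)+I,\quad
I:=p\big(\ell(\hat v')-\ell(\hat v)\big)
+q\big(\ell(\hat v^+)-\ell(\hat v')\big)+w'(s).
\]
For $u\in\dom\phi$ we have
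$\ell(\hat u)-\ell(\hat v')=-\dual{s,u-v'}+\mu D(u,\xi')$. Moreover,
\[
\dual{s,\nabla w'(s)}-w'(s)=D_{w'}(0,s)
=\frac p\beta D_\Phi(\xi',\xi)+\frac qbD_\Phi(\xi',\xi^+).
\]
Since $1/\beta+\mu=\Gamma'/a$ and $1/b-\mu=\Gamma'/a^+$, it follows that
\[
I=-\frac{p\Gamma'}aD_\Phi(\xi',\xi)-\frac{q\Gamma'}{a^+}D_\Phi(\xi',\xi^+).
\]
By \eqref{eq:H} with $z=y$, we have
$A\ell(\bm x)\le A(H+\mu t)-w(-G-\mu\xi)$. Adding \eqref{eq:m2} gives the claim.
\end{proof}

For $j\ge2$ we use the notation \eqref{eq:avg} with $g=\xi'-\xi$ and the above
$\sigma,\kappa$. Note that $S=\dual{g,v^+-v}$.

\begin{lem}\label{lem:test}
If $\Delta>0$, then $3MS>\eta$.
\end{lem}
\begin{proof}
By Lemma \ref{lem:feas}, $j\ge2$. Since $-G-\mu\xi=g/b_-$,
\[
w(-G-\mu\xi)=\frac{A\Gamma'^2}{6La^2}(2\psi_-+\psi_0),\qquad
\frac pa=\frac{2A'\Gamma}{3La^2},\qquad
\frac{q\kappa^2}{a^+}=\frac{A'\Gamma^2}{3La^2\Gamma^+}.
\]
By \eqref{eq:ratios}, $A'\Gamma/\Gamma^+\ge A/(1+\eta)$. Inserting
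$La^2=2\vartheta^2A\Gamma$, we get
\begin{equation}\label{eq:test}
0<\frac{4\vartheta^2\Delta}{\Gamma'}\le(2\vartheta^2-1)\psi_0-\frac23\psi_-
-\frac{\psi_+}{3(1+\eta)}.
\end{equation}
In particular $\psi_-\le\frac32\psi_0\le3S$. By \eqref{eq:sk}, the number
$\varepsilon$ of Lemma \ref{lem:three} is then at most
$(1.82+0.84)MS\le3MS$.

Suppose that $3MS\le\eta$. Lemma \ref{lem:three} gives
\[
\frac{2\psi_-+\psi_+}3\ge(1-\eta)\nu\psi_0,\qquad
\nu:=\frac{3+2\kappa+\sigma}{3(1+\max\{\kappa,\sigma\})}.
\]
By \eqref{eq:kappa} and \eqref{eq:sk}, we have
$-2\eta\le\kappa-\sigma\le2\tau+\eta$, and the denominator of $\nu$ is at least
$5.7$. Hence $1-\nu\le\max\{2\tau+\eta,4\eta\}/5.7\le\tau/2+\eta$. The two
subtracted terms in \eqref{eq:test} therefore sum to at least
$(1-3\eta-\tau/2)\psi_0$. But
\[
2\vartheta^2-1\le2(1-1.9\eta)(1-\tau)-1\le1-3\eta-\tau/2,
\]
which contradicts \eqref{eq:test}.
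\end{proof}

\begin{lem}\label{lem:damp}
A damped step satisfies $\cE^\circ-\cE\le-\Gamma S/100$.
\end{lem}
\begin{proof}
Let $u=v^\circ+(v^+-v)/10$ and $z=(Ax+au)/A'$. Then
$A^\circ x^\circ=\frac34Ax+\frac14A'z$ and $z-y=a(u-v)/A'$. We use the convexity
of $h$, the upper bound in \eqref{eq:coco}, the inequality $La^2\le2A'\Gamma$, and
$h_y(x)\le h(x)\le H$. They give
\[
A^\circ h(x^\circ)\le\tfrac34Ah(x)+\tfrac14A'h(z)
\le AH+\frac a4h_y(u)+\frac\Gamma4\nm{u-v}^2.
\]
Apply \eqref{eq:m1} with weight $a/4$ to obtain
\[
\cE^\circ-\cE\le-\Gamma D(v^\circ,\xi)+\frac\Gamma2\nm{v^\circ-v}^2
+\frac a{40}\big(\ell(\hat v^+)-\ell(\hat v)\big)+\frac\Gamma{200}\nm{v^+-v}^2.
\]
The first two terms have a nonpositive sum by \eqref{eq:D}. Next,
$D_\Phi(\xi,\xi^+)+D_\Phi(\xi^+,\xi)=(1+\kappa)S$. So
$\nm{v^+-v}^2\le\frac94S$ and, since $\mu a\kappa\le\Gamma/8$,
\[
a\big(\ell(\hat v^+)-\ell(\hat v)\big)=-\Gamma'S+\mu aD_\Phi(\xi,\xi^+)
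\le-(\Gamma-\mu a\kappa)S\le-\tfrac78\Gamma S.
\]
Finally, $\frac7{320}-\frac9{800}>\frac1{100}$.
\end{proof}

\subsection{Convergence rate}
Let $\cL_k$ be the value of \eqref{eq:L} after $k$ iterations.

\begin{thm}\label{thm:main}
Let $\eta\in(0,1/10]$ and $\gamma_0=rL>0$ with $\mu\le\gamma_0\le\eta^2L/2$. Then
Algorithm \ref{alg} satisfies, for all $k\ge0$,
\[
f(x_k)-f^*+\gamma_kD(x^*,\xi_k)\le\cL_0\times
\min\left\{\left(\frac{\sqrt2}{\sqrt2+\sqrt r\,n_k}\right)^2,\
\left(1+\sqrt{\frac{2\mu}L}\right)^{-n_k}\right\},
\]
where
\[
n_k=(1-2\eta)\max\left\{0,\ k-1-\frac{600M\cL_0}{\eta\gamma_0}\right\}.
\]
\end{thm}
\begin{proof}
By Lemmas \ref{lem:full} and \ref{lem:damp}, $\cE$ is nonincreasing. Since
$\cE_0=\cL_0$, \eqref{eq:E} gives $\cL_k\le\cL_0/A_k$. If $M=0$, there are no damped
steps by Lemma \ref{lem:test}. Otherwise each of them lowers $\cE\ge0$ by at least
$\gamma_0\eta/(300M)$. So their number $J$ is at most
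$300M\cL_0/(\eta\gamma_0)$.

The full steps form at most $J+1$ consecutive runs, and the $j$-th step of a run has
$\vartheta\ge(1-\eta)(1-2^{-j})$. Hence the sum of $\vartheta$ over the full steps
among the first $k$ iterations is at least $(1-\eta)(k-2J-1)$. Each full step
satisfies
\[
\sqrt{A'}-\sqrt A\ge\frac a{(2+\eta/2)\sqrt A}
\ge\frac{\vartheta\sqrt{r/2}}{1+\eta/4},\qquad
\frac{A'}A\ge1+\vartheta\sqrt{\frac{2\mu}L}
\ge\left(1+\sqrt{\frac{2\mu}L}\right)^{\vartheta},
\]
and a damped step does not decrease $A$. Since $(1-\eta)/(1+\eta/4)\ge1-2\eta$, we
conclude that $1/A_k\le\mathcal R(n_k)$.
\end{proof}

A few classical steps supply a small $\gamma_0$ and remove the initial function
value from the bound.

\begin{coro}\label{cor:convex}
Let $\mu=0$, $D(x^*,\xi_0)\le D_0$ and $N\ge30000(1+MD_0)$. Put
$\eta=\sqrt{(3+600MD_0)/(2N)}$. Run $k_0=\lceil3/\eta\rceil$ classical steps, and
continue with $N-k_0$ steps of Algorithm \ref{alg} with $\gamma_0=1/A_{k_0}$. The
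resulting point $x$ satisfies
\[
f(x)-f^*\le\frac{2LD_0}{\big(N-70\sqrt{(1+MD_0)N}\,\big)^2}.
\]
\end{coro}
\begin{proof}
We have $\eta\le1/10$. By \eqref{eq:classical}, the second phase starts with
$\gamma_0\le4\eta^2L/9$ and $\cL_0\le\gamma_0D_0$. Theorem \ref{thm:main} gives
$f(x)-f^*\le2LD_0/n^2$, where
\[
n\ge N-2-2\eta N-\frac{3+600MD_0}\eta
=N-2-\sqrt{(24+4800MD_0)N}\ge N-70\sqrt{(1+MD_0)N}.\qedhere
\]
\end{proof}

\section{A Mirror Triple Momentum Method}\label{sec:tmm}
In this section $0<\mu\le L$, and we raise the linear rate to its optimal value.
Put $\xi^*=-\nabla h(x^*)/\mu$. Optimality gives $x^*=\nabla\Phi(\xi^*)$ and
\begin{equation}\label{eq:gap}
f(x)-f^*=D_h(x,x^*)+\mu D(x,\xi^*).
\end{equation}
Let $\alpha=\sqrt{\mu/(L+\mu)}$ and $\rho=(1-\alpha)^2$. Starting from $\xi_0$ and
$x_0=v_0$, consider
\begin{equation}\label{eq:tmm}
\left\{
\begin{aligned}
y_{k+1}&=\frac{(1-\alpha)x_k+2\alpha v_k}{1+\alpha},\\
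\xi_{k+1}&=(1-\alpha)\xi_k-\frac\alpha\mu\nabla h(y_{k+1}),\\
x_{k+1}&=\rho x_k+\alpha(1-\alpha)v_k+\alpha v_{k+1}.
\end{aligned}
\right.
\end{equation}
All iterates are convex combinations of points of $\dom\phi$. In a Hilbert space
this is the triple momentum method \cite{VFL}, in the form used in \cite{UBDT}. The
proof below perturbs its Lyapunov function \cite{TD}.

\begin{thm}\label{thm:local}
There is an absolute constant $c>0$ such that, if $\delta:=\nm{\xi_0-\xi^*}_*$
satisfies $\sqrt M\,\delta\le c\,\alpha^8$, then \eqref{eq:tmm} satisfies
\[
f(v_k)-f^*\le128(L+\mu)\alpha^{-2}\delta^2(1-\alpha)^{2k}\qquad\forall\,k\ge0.
\]
\end{thm}
\begin{proof}
Scale $f$ so that $L+\mu=1$. Then $\mu=\alpha^2$, $L=1-\alpha^2$ and $\rho>1/12$.
Translate primal points by $x^*$ and dual points by $\xi^*$, and subtract from $h$
and $\Phi$ their tangents at these points. This preserves \eqref{eq:tmm}. We may
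thus assume that $h$ and $\Phi$ vanish at the origin together with their
gradients.

Let $Q=\nabla^2\Phi(0)$, $|\xi|^2=\dual{\xi,Q\xi}\le\nm\xi_*^2$ and
$G_k=\nabla h(y_k)$. Define
\[
\pi_k=h(y_k)-\frac{|G_k|^2}{2L},\quad z_k=y_k-\frac{QG_k}L,\quad
e_k=v_k-Q\xi_k,\quad B_k=D_\Phi(0,\xi_k).
\]
By \eqref{eq:third},
\begin{equation}\label{eq:taylor}
\nm{e_k}\le C\sqrt M\nm{\xi_k}_*^2,\qquad
B_k\le\tfrac12|\xi_k|^2+C\sqrt M\nm{\xi_k}_*^3.
\end{equation}
The lower bound in \eqref{eq:coco} remains true with $|\cdot|$ in place of
$\nm\cdot_*$. For $k\ge1$ it gives $\pi_k\ge0$,
$\pi_{k+1}-\pi_k\le\dual{G_{k+1},z_{k+1}-z_k}$ and
$\pi_{k+1}\le\dual{G_{k+1},z_{k+1}}$. Hence
\[
\pi_{k+1}-\rho\pi_k\le\dual{G_{k+1},z_{k+1}-\rho z_k}.
\]
From \eqref{eq:tmm} we get $G_{k+1}=\alpha((1-\alpha)\xi_k-\xi_{k+1})$ and
$Lz_{k+1}=x_{k+1}+\alpha(1-\alpha)e_k-\alpha e_{k+1}$. Thus
$L(z_{k+1}-\rho z_k)$ differs from $\alpha Q((1-\alpha)\xi_k+\xi_{k+1})$ by at most
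$C\alpha\max_{|i-k|\le1}\nm{e_i}$ in norm. So
$E_k:=L\alpha^{-2}\pi_k+|\xi_k|^2$ satisfies
\begin{equation}\label{eq:rec}
E_{k+1}\le\rho E_k+C\sqrt M\max_{|i-k|\le1}\nm{\xi_i}_*^3,\qquad k\ge1.
\end{equation}

Let $\epsilon=8\delta/\alpha$. We prove $B_k\le2\epsilon^2\rho^k$ by induction. Since
$y_1=v_0$, we have $\nm{G_1}_*\le\nm{y_1}\le\delta$ and
$\nm{\xi_1}_*\le2\delta/\alpha$. This gives the claim for $k=0,1$, and also
$E_1\le\frac92\delta^2/\alpha^2\le\epsilon^2\rho$.

Assume the claim up to some $k\ge1$. For $i\le k$, \eqref{eq:D} gives
$\nm{v_i}\le2\epsilon(1-\alpha)^i$. The last line of \eqref{eq:tmm} then gives
$\nm{x_i}\le4\epsilon(1-\alpha)^i$, and so
$\nm{G_{i+1}}_*\le\nm{y_{i+1}}\le4\epsilon(1-\alpha)^i$. By the second line of
\eqref{eq:tmm},
\[
\nm{\xi_i}_*\le C(i+1)\alpha^{-1}\epsilon(1-\alpha)^i,\qquad i\le k+1.
\]
Sum \eqref{eq:rec}, use $\sum_i(i+2)^3(1-\alpha)^i\le C\alpha^{-4}$, and apply
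\eqref{eq:taylor}. This yields
\[
B_{k+1}\le\rho^{k+1}\big(\tfrac12\epsilon^2+C\sqrt M\alpha^{-7}\epsilon^3\big)
\le2\epsilon^2\rho^{k+1},
\]
provided $c$ is small enough. Finally, \eqref{eq:gap}, \eqref{eq:coco} and
\eqref{eq:D} give $f(v_k)-f^*\le(L+\mu)B_k$.
\end{proof}

\begin{coro}\label{cor:linear}
Let $0<\mu\le L$ and $D(x^*,\xi_0)\le D_0$. There are a method, using $L,\mu,M$ and
$D_0$, and an integer $N_0\le C\sqrt{L/\mu}\,\log\big(2(1+MD_0)L/\mu\big)$ such
that the output $x$ after any $N\ge N_0$ gradients satisfies
\[
f(x)-f^*\le\mu D_0\left(1-\sqrt{\frac\mu{L+\mu}}\right)^{2(N-N_0)}.
\]
\end{coro}
\begin{proof}
Run $k_0$ classical steps, and start \eqref{eq:tmm} from the dual point
$-\nabla h(x_{k_0})/\mu$. By \eqref{eq:coco}, \eqref{eq:gap} and
\eqref{eq:classical},
\[
\delta^2\le2(L/\mu)^2D_0\big(1+\sqrt{\mu/L}\big)^{1-k_0}.
\]
For a $k_0$ of the stated size this gives $M\delta^2\le c^2\alpha^{16}$ and
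$128\delta^2\le\alpha^4D_0$. Apply Theorem \ref{thm:local} with $N_0=k_0+1$.
\end{proof}

\section{Sharpness of the Rates}\label{sec:lower}
We use two published lower bounds. Consider any deterministic method that makes $N$
calls to a value and gradient oracle on the Euclidean space $\mathbb R^d$,
$d=2N+1$, and functions with a minimizer of norm at most $R$.
\begin{itemize}
\item On convex $L$-smooth functions, its worst-case error is at least
$LR^2/(2\theta_N^2)$, where $\theta_N$ depends only on $N$ and
$\theta_N^2/N^2\to1/2$ \cite{Dr17}.
\item On $\mu$-strongly convex $(L+\mu)$-smooth functions, it is at least
$\frac\mu2R^2(1-\sqrt{\mu/(L+\mu)})^{2N}$ \cite[Corollary 3]{DT}.
\end{itemize}
These are instances of \eqref{eq:min} with $M=0$ and $D_0=R^2/2$. So, over the
geometries that satisfy \eqref{eq:K}, neither the constant $2$ in Corollary
\ref{cor:convex} nor the factor in Corollary \ref{cor:linear} can be improved. The
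constant is also sharp within the von Neumann geometry alone.

\begin{thm}
Let $\Phi(\Xi)=\log\tr e^\Xi$ on Hermitian matrices of size $n=2^{2N+1}$, and let
$\mu=0$. For $R\in(0,1)$ put
$D_0=\frac{1+R}2\log(1+R)+\frac{1-R}2\log(1-R)$. Every deterministic method with $N$
oracle calls has worst-case error at least $LR^2/(2\theta_N^2)$ on problems with
$D(x^*,0)\le D_0$. This equals $(2-o(1))LD_0/N^2$ as $N\to\infty$ and $R\to0$.
\end{thm}
\begin{proof}
Take traceless Hermitian matrices $P_1,\dots,P_d$ that anticommute and square to
the identity, for example suitable tensor products of Pauli matrices. Then
$(\sum_iu_iP_i)^2=\nm u_2^2I$. By duality, the map $T(X)=(\tr P_iX)_i$ has norm one
from the trace norm to $\ell_2$. If $F$ is convex and $L$-smooth on $\mathbb R^d$,
then so is $h=F\circ T$ in the trace norm, and an oracle call for $h$ is simulated by
one for $F$.

Let $u$ minimize $F$, with $\nm u_2\le R$. The density matrix
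$X=(I+\sum_iu_iP_i)/n$ satisfies $T(X)=u$, so it minimizes $h$. Its eigenvalues are
$(1\pm\nm u_2)/n$ with equal multiplicities, so $D(X,0)\le D_0$. Applying $T$ to the
output of a method for $h$ gives a method for $F$ with the same error. The first
lower bound above now applies, and $D_0=R^2/2+O(R^4)$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
Under condition \eqref{eq:K}, the rate of Chen and Luo extends to mirror methods, up
to an arbitrarily small fraction of the steps and an additive delay. The optimal
constant and the optimal linear rate known in Hilbert spaces extend with it. In
Hilbert spaces themselves we claim no improvement, since the known bounds there are
exact.

The results have several limits. We need $h$ to be smooth on the whole space, as in
\cite{CL}, whereas the classical scheme needs this only on the feasible set. A general
nonsmooth term in addition to $\mu\phi$ is not covered. The numerical constants have
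not been optimized, so the proved bounds beat the classical ones only after many
iterations. We have also not shown that the constant $2$ is optimal on the simplex, or
decided whether it can be attained without \eqref{eq:K}.

\end{document}
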